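# Tail order and the best possible rate of Legendre model selection for copulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

A copula density can be estimated by adding to a starting copula those products of Legendre polynomials that have large empirical coefficients. If the start is known and finitely many products are present, the quadratic error is $O(n^{-1})$. This paper determines how much of that rate can survive a heavier joint tail. The marginals are known, the density is square integrable, and the square $(0,t)^2$ has probability $t^{\kappa+o(1)}$ with $1<\kappa<2$.

For every such copula, every bounded start and every selection rule, the exponent of the rate in probability is at most $(2\kappa-2)/(2\kappa-1)$ for $\kappa\le 3/2$, at most $(8\kappa-11)/(4\kappa-4)$ for $3/2\le\kappa\le7/4$, and at most 1 for larger $\kappa$. If the degrees are limited to $n^{1/2+o(1)}$, the bound for $\kappa\ge3/2$ falls to $\kappa-1$. Each exponent is attained, at a suitably constructed copula, by Kallenberg's rule with the uniform start and a suitable maximal degree.

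The critical value $7/4$ comes from nonnegativity. A copula density consisting of the constant and $L$ Legendre products, of any degrees, gives $(0,t)^2$ probability at most $CL^{3/2}t^{7/4}$. As an application, a four-term contamination of a Gaussian copula is given for which the Gaussian start, fitted by normal scores, allows no exponent above $2/5$.

*Keywords and phrases:* copula, model selection, Legendre polynomials, contamination family, tail order, lower bound.

*Mathematics Subject Classification:* 62G07, 62H05, 62G32, 42C10

## 1 Introduction

In insurance and finance, a main reason for modeling dependence beyond linear correlation is the risk that two variables are extreme together. A standard measure of this risk is the tail order, see Ledford and Tawn (1996) and Hua and Joe (2011). We say that a copula with distribution function $F$ has tail order $\kappa$ if

$$F(t,t)=t^{\kappa+o(1)}\quad\text{as } t\downarrow0 .$$

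Independence gives $\kappa=2$, tail dependence gives $\kappa=1$, and the Gaussian copula with correlation $\rho$ gives $\kappa=2/(1+\rho)$.

Kallenberg (2008a) models a copula density as a starting density plus a few products of Legendre polynomials. Kallenberg (2008b) lets the data choose the products, keeping the large empirical coefficients up to a maximal degree $m_n$. His Theorem 4.5 gives expected quadratic error $O(n^{-1})$ when the start is known and the true expansion is finite. With a bounded start, this covers only bounded densities. The method is also meant for infinite expansions, and it is applied to extreme quantiles. We ask how far the rate can be extended to copulas with $\kappa<2$.

Later work gives rates over function classes, see Autin et al. (2010) for wavelet thresholding and Ngounou Bakam and Pommeret (2020) for Legendre projections. The results known to us that connect coefficients with tails concern the case $\kappa=1$. Beare (2010) shows that a square integrable density excludes tail dependence, and Koudou et al. (2026) study the tail dependence coefficients of diagonal Legendre expansions. These results leave our question open. A selection rule benefits from sparsity, and an unbounded density may have a very sparse expansion.

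Suppose that $m_n=n^{\mu+o(1)}$ with $\mu\ge1/2$, and write $\mu=\infty$ when the degrees are unrestricted. The conditions of Kallenberg (2008b) imply $m_n\le n^{1/2+o(1)}$. Define

$$
\beta(\kappa,\mu)=
\begin{cases}
\dfrac{2\kappa-2}{2\kappa-1}, & 1\le\kappa\le\dfrac32,\\[3mm]
\min\left\{1,\ \dfrac12+(2\kappa-3)\min\left(\mu,\dfrac{3}{4\kappa-4}\right)\right\}, & \dfrac32\le\kappa<2 .
\end{cases}\tag{1.1}
$$

Take known marginals, a bounded start and any square integrable copula density of tail order $\kappa$. We show that no selection rule has quadratic error $O_P(n^{-\alpha})$ with $\alpha>\beta(\kappa,\mu)$. This holds at each individual copula, even for a rule that knows the true density. Conversely, for $1<\kappa<2$ and $\mu<\infty$ we construct a copula of tail order $\kappa$ at which Kallenberg's rule, with his penalty, achieves every $\alpha<\beta(\kappa,\mu)$. Since $\beta(\kappa,\infty)=\beta(\kappa,3/2)$, the unrestricted case is settled too. In particular, a nearly parametric rate is possible exactly when $\kappa\ge7/4$.

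The passage from rates to summability of coefficients is familiar from ideal selection and maxisets, see Donoho and Johnstone (1994) and Kerkyacharian and Picard (2000). The new ingredients are an inequality for corner probabilities that exploits nonnegativity, and a construction showing that it is sharp. The construction uses Maurey's random sampling argument (Pisier (1981)) and positive zonal kernels as in Bochner (1954).

Section 2 fixes the notation. The lower bounds are proved in Section 3 and the matching copulas are constructed in Section 4. Section 5 treats the Gaussian start with an estimated correlation, where the parametric rate can fail even within a finite contamination family.

## 2 Preliminaries

Let $(U_1,V_1),\dots,(U_n,V_n)$ be i.i.d. with copula density $f\in L_2$ and distribution function $F$. Thus the marginals are known, as in the theoretical part of Kallenberg (2008b). The start is a copula density $f_0\in L_2$ with distribution function $F_0$. The letters $c,C$ denote positive constants that may change from line to line. In Sections 3.1 and 4.1 they are absolute. We write $a\asymp b$ for $cb\le a\le Cb$.

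### 2.1 Contamination families

Let $P_r$ be the Legendre polynomial with $P_r(1)=1$, and let $b_r(u)=\sqrt{2r+1}\,P_r(2u-1)$. Since both densities have uniform marginals,

$$f(u,v)-f_0(u,v)=\sum_{r,s\ge1}c_{rs}b_r(u)b_s(v)$$

in $L_2$. Put

$$M_q=\sum_{r,s}|c_{rs}|^q,\qquad T(m)=\sum_{\max(r,s)>m}c_{rs}^2 ,$$

where $M_0$ is the number of nonzero coefficients.

Bernstein's bound for Legendre polynomials (Szegő (1975), Theorem 7.3.3) implies

$$|b_r(u)|\le w(u):=\{u(1-u)\}^{-1/4},\qquad r\ge1. \tag{2.1}$$

Direct integration gives, for $0<t\le1/2$ and $z>0$,

$$\int_0^t w\le2t^{3/4},\qquad \int_{\{w>z\}}w^2\le 8z^{-2}. \tag{2.2}$$

Write $B_r(t)=\int_0^tb_r$. Then $|B_r(t)|\le\min\{2t^{3/4},\sqrt{2r+1}\,t\}$, and $\sum_rB_r(t)^2\le t$ by Bessel's inequality. Moreover,

$$F(t,t)-F_0(t,t)=\sum_{r,s}c_{rs}B_r(t)B_s(t),\qquad |B_r(t)B_s(t)|\le4\min\{t^{3/2},\max(r,s)\,t^2\}. \tag{2.3}$$

### 2.2 Estimation

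For a finite set $I$ of pairs let

$$\widehat f_I=f_0+\sum_{(r,s)\in I}\widehat c_{rs}b_rb_s,\qquad \widehat c_{rs}=\frac1n\sum_{i=1}^nb_r(U_i)b_s(V_i)-E_{f_0}b_r(U)b_s(V).$$

A selection rule chooses $I$ among the pairs with $r,s\le m_n$, where $m_n=\infty$ is allowed. By (3.7) and (3.8) in Kallenberg (2008b), his estimator $\widehat f$ corresponds to

$$I=\{(r,s):r,s\le m_n,\ \widehat c_{rs}^{\,2}\ge\Delta_n\},\qquad\Delta_n=n^{-1}(\log n)(\log m_n). \tag{2.4}$$

The quadratic error of every selection rule is at least

$$\mathcal L_n=\inf_I\|\widehat f_I-f\|_2^2=\sum_{r,s\le m_n}\min\{c_{rs}^2,(\widehat c_{rs}-c_{rs})^2\}+T(m_n). \tag{2.5}$$

## 3 Lower bounds

### 3.1 Corner probabilities

The first result limits the probability that a sparse expansion can put in a corner.

**Theorem 3.1** *Let $0<t\le1/2$. For $1\le q\le2$,*

$$|F(t,t)-F_0(t,t)|\le4M_q^{1/q}\,t^{1/2+1/q}. \tag{3.1}$$

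*If $f_0$ is bounded and $0\le q\le1$, then*

$$F(t,t)\le4\|f_0\|_\infty t^{7/4}+CM_q^{3/(2+q)}\,t^{1+3/(4+2q)}. \tag{3.2}$$

*In particular, if $f_0=1$ and there are $L\ge1$ nonzero coefficients, then, whatever their degrees,*

$$F(t,t)\le CL^{3/2}t^{7/4}. \tag{3.3}$$

**Proof.** The array $(B_r(t)B_s(t))$ has supremum norm at most $4t^{3/2}$ and $\ell_2$-norm at most $t$. With $1/q+1/q'=1$, its $\ell_{q'}$-norm is therefore at most $4t^{3/2-1/q'}$. Hölder's inequality in (2.3) gives (3.1).

For (3.2) assume $M_q<\infty$, and consider the probability densities

$$p(u)=t^{-1}\int_0^tf(u,v)\,dv,\qquad p_0(u)=t^{-1}\int_0^tf_0(u,v)\,dv .$$

We have $p-p_0=\sum_ra_rb_r$ with $a_r=t^{-1}\sum_sc_{rs}B_s(t)$. Since $q\le1$,

$$\sum_r|a_r|^q\le(2t^{-1/4})^qM_q. \tag{3.4}$$

Hence $W=\|f_0\|_\infty+\sum_r|a_r|$ is finite. By (2.1) and $w\ge1$, both $p$ and $p_0$ are at most $Ww$ almost everywhere.

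Now we use that $p$ is nonnegative with integral 1. By (2.2) with $z=W^{1/3}$,

$$\int pw\le z+W\int_{\{w>z\}}w^2\le9W^{1/3}.$$

The same holds for $p_0$, so $|a_r|\le\int(p+p_0)w\le18W^{1/3}$ for all $r$. Together with (3.4) this gives

$$W\le\|f_0\|_\infty+18\,W^{(1-q)/3}M_qt^{-q/4}.$$

Thus either $W\le2\|f_0\|_\infty$ or $W\le(36M_qt^{-q/4})^{3/(2+q)}$. Since $F(t,t)=t\int_0^tp\le2Wt^{7/4}$, we obtain (3.2). The choice $q=0$ gives (3.3). ■

**Remark 3.1** Nonnegativity is essential in (3.3). The single product $b_r(u)b_r(v)$, with $r$ a small multiple of $t^{-1/2}$, has integral of order $t^{3/2}$ over $(0,t)^2$.

### 3.2 The error of any selection rule

**Theorem 3.2** *Suppose that one of $f,f_0$ has tail order $\kappa\in[1,2)$ and that the other is bounded. Let $m_n\le n^{\mu+o(1)}$ with $1/2\le\mu\le\infty$. If $\mathcal L_n=O_P(n^{-\alpha})$, then*

$$\alpha\le\beta(\kappa,\mu).$$

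*For $\kappa<3/2$, boundedness of the other density may be replaced by the condition that it has tail order larger than $\kappa$.*

The proof needs a lemma showing that accidentally accurate estimates $\widehat c_{rs}$ cannot improve the rate.

**Lemma 3.3** *There is a $\delta>0$, depending on $f$, such that for all large $n$*

$$P\Big(\mathcal L_n\ge\tfrac12\delta^2\sum_{r,s}\min(c_{rs}^2,n^{-1})\Big)\ge\tfrac12 .$$

**Proof.** Write $Q(X,\varepsilon)=\sup_aP(a\le X\le a+\varepsilon)$. First let $U,V$ be independent and uniform. Each $b_r(U)$, $r\ge1$, has a continuous distribution. With $2U-1=\cos X$, Laplace's formula (Szegő (1975), Theorem 8.21.2) gives almost surely

$$b_r(U)=2(\pi\sin X)^{-1/2}\cos\{(r+\tfrac12)X-\tfrac\pi4\}+o(1).$$

By the Riemann–Lebesgue lemma this converges in law to $2(\pi\sin X)^{-1/2}\cos\Theta$, with $\Theta$ uniform on $(0,2\pi)$ and independent of $X$. The limit law is continuous as well.

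Every sequence of pairs $(r,s)$ therefore has a subsequence along which $b_r(U)b_s(V)$ converges to a continuous law. Along it, the distribution functions converge uniformly. Hence $\sup_{r,s}Q(b_r(U)b_s(V),\varepsilon)\to0$ as $\varepsilon\to0$. By the Cauchy–Schwarz inequality the same is true under $f$. Fix $\varepsilon$ such that this supremum, under $f$, is at most $1/2$.

The Kolmogorov–Rogozin inequality (Rogozin (1961)) states that for i.i.d. $X_i$ and $\lambda\ge\varepsilon$,

$$Q(X_1+\dots+X_n,\lambda)\le C\lambda\varepsilon^{-1}\{n(1-Q(X_1,\varepsilon))\}^{-1/2}.$$

Take $\lambda=2\delta\sqrt n$ with $\delta\le1$ small. For large $n$ and all $r,s$ we get $P(|\widehat c_{rs}-c_{rs}|\le\delta n^{-1/2})\le1/4$. By Markov's inequality, with probability at least $1/2$ the pairs with $|\widehat c_{rs}-c_{rs}|>\delta n^{-1/2}$ carry at least half of $\sum\min(c_{rs}^2,n^{-1})$. Now apply (2.5). ■

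**Proof of Theorem 3.2.** We may assume $\alpha>0$. The conditions give

$$|F(t,t)-F_0(t,t)|=t^{\kappa+o(1)}. \tag{3.5}$$

Lemma 3.3 yields $\sum\min(c_{rs}^2,n^{-1})=O(n^{-\alpha})$. Since $f\ne f_0$, it follows that $\alpha\le1$. Also, only $O(n^{1-\alpha})$ coefficients satisfy $|c_{rs}|\ge n^{-1/2}$, and hence

$$M_q<\infty\quad\text{for every }q>2-2\alpha. \tag{3.6}$$

Let $\kappa<3/2$. If $\alpha>(2\kappa-2)/(2\kappa-1)$, then (3.6) applies to some $q$ with $1\le q<2/(2\kappa-1)$. For this $q$, (3.1) contradicts (3.5).

Now let $\kappa\ge3/2$, where we may assume $\alpha>1/2$. Apply (3.2), interchanging $f$ and $f_0$ if $f$ is the bounded density. Letting $q\downarrow2-2\alpha$ gives $\kappa\ge1+3/(8-4\alpha)$, that is,

$$\alpha\le\frac12+\frac{3(2\kappa-3)}{4\kappa-4}.$$

It remains to prove $\alpha\le\frac12+\mu(2\kappa-3)$ when $\mu<\infty$. By (2.5), $T(m_n)=O(n^{-\alpha})$. As $T$ is nonincreasing, $T(m)\le m^{-\alpha/\mu+o(1)}$. For $2-2\alpha<q<1$, Hölder's inequality gives

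$$\sum_{\max(r,s)>m}|c_{rs}|\le M_q^{1/(2-q)}\,T(m)^{(1-q)/(2-q)} .$$

The left side is therefore $O(m^{-a})$ for every $a$ with $0<a<(2\alpha-1)/(2\mu)$. Such an $a$ is less than 1. Grouping the terms in (2.3) by the dyadic size of $\max(r,s)$, we find

$$|F(t,t)-F_0(t,t)|\le C\sum_{i\ge0}2^{-ia}\min(t^{3/2},2^it^2)=O(t^{(3+a)/2}).$$

By (3.5), $a\le2\kappa-3$. Letting $a\uparrow(2\alpha-1)/(2\mu)$ completes the proof. ■

## 4 Sharpness of the bounds

In this section $f_0=1$, and only polynomials of even degree are used. All densities are then invariant under $u\mapsto1-u$ and under $v\mapsto1-v$. We put $u=\sin^2(x/2)$ and $v=\sin^2(y/2)$, and need only consider $0\le x,y\le\pi/2$. Note that $b_{2j}(u)=\sqrt{4j+1}\,P_{2j}(\cos x)$. The index $N$ always runs through $1,2,4,\dots$.

The Poisson kernel is $\sum_r(2r+1)a^rP_r(\cos x)=(1-a^2)(1-2a\cos x+a^2)^{-3/2}$. Its even part, with $a=e^{-1/N}$, satisfies

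$$A_N(x):=\sum_{j\ge0}(4j+1)e^{-2j/N}P_{2j}(\cos x)\asymp N^2(1+Nx)^{-3}. \tag{4.1}$$

The lower bound holds on all of $[0,\pi]$. The product formula for Legendre polynomials gives

$$K_N(x,y):=\sum_{j\ge0}e^{-2j/N}b_{2j}(u)b_{2j}(v)=\frac1\pi\int_0^\pi A_N(\zeta)\,d\varphi>0, \tag{4.2}$$

where $\cos\zeta=\cos x\cos y+\sin x\sin y\cos\varphi$. By the triangle inequality on the sphere, $\zeta\le|x-y|+x\varphi$.

### 4.1 Few terms, heavy corners

**Theorem 4.1** *Let $R\ge2$ and $1\le\ell\le R$ be powers of two, let $\Lambda=\log_2(2R)$, and let $0<\eta\le(\ell/R)^{1/2}$. There is a copula density with at most $C\Lambda^{11}\ell$ nonzero coefficients $c_{rs}$, all satisfying $r,s\le24\Lambda R$ and $|c_{rs}|\le C\Lambda^3\eta$, such that*

$$F(R^{-2},R^{-2})\ge c\Lambda^{-1}\ell\eta R^{-3}.$$

Mixing with the uniform density reduces $\eta$, so we assume $\eta=(\ell/R)^{1/2}$. We start from a positive function $\Gamma$ with a heavy corner and many coefficients. Its expansion is cut into short pieces parallel to the diagonal $r=s$, and a few pieces are sampled at random. Two lemmas will show that $\Gamma$ absorbs the sampling error at every point.

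Put $\theta=\ell\eta=\ell^{3/2}R^{-1/2}$ and define

$$p(x)=\sum_{N\le R}\max(N,\ell)^{-3/2}A_N(x),\qquad K=\sum_{N\le\ell}K_N,\qquad \Gamma(x,y)=\theta p(x)p(y)+\eta K(x,y).$$

With $\bar x=x+1/R$ and $\bar y=y+1/R$, let

$$H(x,y)=\theta(\bar x\bar y)^{-1/2}(1+\ell|x-y|)^{-3/2}.$$

**Lemma 4.2** *There is an absolute constant $C_1$ such that $H\le C_1\Gamma$.*

**Proof.** By symmetry assume $y\le x$. Keeping in $p$ one term with $N\asymp1/\bar x$ gives

$$p(x)\ge c\,\bar x^{-1/2}(1+\ell x)^{-3/2}.$$

If $y\le1/\ell$, then $1+\ell y\le2$ and $1+\ell x\le2(1+\ell|x-y|)$. Hence $H\le C\theta p(x)p(y)$.

If $y>1/\ell$, put $D=1/\ell+x-y$, so that $1/\ell\le D\le x$. Choose $N\le\ell$ with $1/D\le N\le2/D$. In (4.2) we have $\zeta\le2D$ for $\varphi\le D/x$, and thus $K\ge c/(xD)$. Both $y$ and $D$ are at least $1/\ell$, and their sum is at least $x$. Therefore $yD\ge x/(2\ell)$, and

$$H\le R^{-1/2}(xy)^{-1/2}D^{-3/2}\le\frac{\sqrt2\,\eta}{xD}\le C\eta K.\qquad■$$

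Next we define the pieces. We have $p(x)=\sum_{j\ge0}\gamma(j)P_{2j}(\cos x)$ with

$$\gamma(j)=(4j+1)\sum_{N\le R}\max(N,\ell)^{-3/2}e^{-2j/N}.$$

This sum has $\Lambda$ terms, and $\max(N,\ell)^{-3/2}e^{-j/N}\le C\max(j,\ell)^{-3/2}$. For real $j\ge1/2$, differentiation therefore gives

$$|\gamma^{(i)}(j)|\le C\Lambda j^{1-i}\max(j,\ell)^{-3/2},\qquad i=0,1,2. \tag{4.3}$$

Take the knots $\frac12,1,2,4,\dots,\ell,2\ell,3\ell,\dots$. For a knot $\tau\ge1$, let $\chi_\tau$ be the piecewise linear hat function that equals 1 at $\tau$ and 0 at the other knots, and put $h=\min(\tau,\ell)$. The functions $\chi_\tau$ sum to 1 on $[1,\infty)$. The support of $\chi_\tau$ lies in $[\tau/2,2\tau]$ and has length at most $2h$, and $|\chi_\tau'|\le2/h$.

For an integer $\sigma\ge\tau$ put $d=\sigma-\tau$ and

$$\Psi_{\tau\sigma}(x,y)=\theta\sum_{j\ge1}\chi_\tau(j)\gamma(j)\gamma(j+d)P_{2j}(\cos x)P_{2j+2d}(\cos y),\qquad\omega_{\tau\sigma}=\frac h{\tau\sigma}.$$

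The *pieces* are the $\Psi_{\tau\sigma}$ and, for $\sigma>\tau$, their mirror images $\Psi_{\tau\sigma}(y,x)$. Each has *weight* $\omega_{\tau\sigma}$. The sum of all pieces is $\theta\{p(x)-\gamma(0)\}\{p(y)-\gamma(0)\}$.

**Lemma 4.3** *Let $\sigma\le6\Lambda R$. Then $|\Psi_{\tau\sigma}|\le C\Lambda^3\omega_{\tau\sigma}H$. In the basis $b_rb_s$, the function $\Psi_{\tau\sigma}$ has at most $2\ell$ nonzero coefficients, each bounded by $C\Lambda^2\omega_{\tau\sigma}\eta$.*

**Proof.** Let $a(j)=\chi_\tau(j)\gamma(j)\gamma(j+d)$ and $S=\Lambda^2(\tau\sigma)^{-1/2}(h/\ell)^{3/2}$. On the support of $a$ we have $j\asymp\tau$ and $j+d\asymp\sigma$. By (4.3), $|a|\le CS$, which gives the statement on the coefficients.

Again by (4.3), $a'$ has total variation at most $CS/h$. The absolute second differences of the sequence $a(j)$ therefore sum to at most $CS/h$, while $\sum_j|a(j)|\le CSh$. Let $j_0=\lceil\tau/2\rceil$. Estimating the next sum both directly and after multiplication by $(1-z)^2$, we get

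$$\Big|\sum_{j\ge j_0}a(j)z^{j-j_0}\Big|\le CSh(1+h|1-z|)^{-2},\qquad|z|\le1. \tag{4.4}$$

We combine this with the integral representations of Laplace and Stieltjes (Szegő (1975), Section 4.8):

$$P_r(\cos x)=\frac1\pi\int_0^\pi(\cos x+\mathrm i\sin x\cos\varphi)^rd\varphi=\frac2\pi\,\mathrm{Im}\int_0^1\frac{e^{\mathrm i(r+1)x}\varrho^r\,d\varrho}{(1-\varrho)^{1/2}(1-\varrho e^{2\mathrm ix})^{1/2}},$$

the second one for $x>0$. We also use

$$|1-\varrho e^{2\mathrm i\xi}|\ge|\sin\xi|,\qquad0\le\varrho\le1. \tag{4.5}$$

Given an integer $k\ge1$, take the first representation if $x\le1/k$ and the second otherwise. In both cases we obtain a complex measure $\nu_{k,x}$ with

$$P_{2k+2j}(\cos x)=\int z^j\,d\nu_{k,x}(z)\quad(j\ge0),\qquad\|\nu_{k,x}\|\le C(1+kx)^{-1/2}.$$

It is carried by points $z=|z|e^{\pm2\mathrm i\xi}$ with $|z|\le1$, $0\le\xi\le\pi/2$ and $|\xi-x|\le1/k$. In the second case the bound on the total variation follows from (4.5) and $\int_0^1\varrho^{2k}(1-\varrho)^{-1/2}d\varrho\le Ck^{-1/2}$.

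Let $z$ and $z'$ be such points for $\nu_{j_0,x}$ and $\nu_{j_0+d,y}$, with angles $\xi$ and $\xi'$. Since $\sin(\xi+\xi')\ge|\sin(\xi-\xi')|$, (4.5) gives

$$|1-zz'|\ge\tfrac2\pi|\xi-\xi'|\ge\tfrac2\pi(|x-y|-4/h).$$

Hence $1+h|1-zz'|\ge c(1+h|x-y|)$. Apply (4.4) at $zz'$ and integrate with respect to both measures. This yields

$$|\Psi_{\tau\sigma}|\le C\theta\Lambda^2\omega_{\tau\sigma}\,(x+1/\tau)^{-1/2}(y+1/\sigma)^{-1/2}(h/\ell)^{3/2}(1+h|x-y|)^{-2}.$$

Finally, $x+1/\tau\ge\bar x/(6\Lambda)$ and $y+1/\sigma\ge\bar y/(6\Lambda)$, while $(h/\ell)(1+h|x-y|)^{-1}\le(1+\ell|x-y|)^{-1}$. ■

**Proof of Theorem 4.1.** Let $G_0$ be the sum of the pieces with $\sigma\le6\Lambda R$, and let $\widetilde K$ consist of the terms of $K$ with $1\le j\le3\Lambda\ell$. We first show that

$$G_0+\eta\widetilde K\ge\Gamma-C\Lambda. \tag{4.6}$$

We have $p\le CR^{1/2}$ and $\gamma(0)\le\Lambda\ell^{-3/2}$, so $\theta\gamma(0)p\le C\Lambda$. The constant term of $\eta K$ is at most $\Lambda$. Since $|P_r|\le1$, the omitted pieces contribute in absolute value at most

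$$2\theta p(0)\sum_{j>3\Lambda R}\gamma(j)\le C\Lambda R^2e^{-3\Lambda}\le C.$$

Likewise, the terms of $K$ with $j>3\Lambda\ell$ contribute at most $C\Lambda\ell^2e^{-3\Lambda}\le C$. This proves (4.6).

Let $\Omega$ be the total weight of the retained pieces. Over the retained indices both $\sum_\tau h/\tau$ and $\sum_\sigma1/\sigma$ are at most $C\Lambda$, so $\Omega\le C\Lambda^2$. Draw a retained piece $\Psi$, of weight $\omega$, with probability $\omega/\Omega$, and put $Y=\Omega\Psi/\omega$. Then $EY=G_0$. By Lemma 4.3, $|Y|\le C\Lambda^5H$, and $Y$ has at most $2\ell$ nonzero coefficients, each bounded by $C\Lambda^4\eta$.

Let $\overline Y$ be the mean of $J$ independent copies of $Y$. At each point, Hoeffding's inequality gives

$$P\big(|\overline Y-G_0|>H/(2C_1)\big)\le2\exp(-cJ\Lambda^{-10}).$$

The functions $\overline Y$, $G_0$ and $H$ have Lipschitz constants at most $CR^C$ in $(x,y)$, where we use $|\frac d{dx}P_r(\cos x)|\le r$. Take $J=\lceil C\Lambda^{11}\rceil$ with $C$ large. A union bound over a grid of at most $e^{C\Lambda}$ points then gives a realization with $|\overline Y-G_0|\le H/(2C_1)+1$ everywhere.

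For this realization, (4.6) and Lemma 4.2 give $\overline Y+\eta\widetilde K\ge\Gamma/2-C_2\Lambda$ with an absolute constant $C_2$. Define

$$f=1+\frac{\overline Y+\eta\widetilde K}{C_2\Lambda}\ \ge\ \frac{\Gamma}{2C_2\Lambda}>0 .$$

Every nonconstant term has $r,s\ge2$, so $f$ is a copula density. It has at most $2\ell J+3\Lambda\ell$ such terms, with the stated sizes and degrees. For $u,v\le R^{-2}$, the term $N=R$ gives $p(x),p(y)\ge cR^{1/2}$. Hence $f\ge c\theta R/\Lambda$ on this square, and integration finishes the proof. ■

**Corollary 4.4** *Let $0<t\le1/4$ and $C\log^{11}(1/t)\le L\le t^{-1/2}$. There is a copula density with at most $L$ nonzero coefficients for which*

$$F(t,t)\ge cL^{3/2}t^{7/4}\log^{-18}(1/t).$$

**Proof.** In Theorem 4.1 take $R^{-2}\le t<4R^{-2}$, $\ell\asymp L\Lambda^{-11}$ and $\eta=(\ell/R)^{1/2}$. ■

Thus both exponents in (3.3) are sharp. The powers of the logarithm have not been optimized.

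### 4.2 Attaining the rates

**Theorem 4.5** *Let $1<\kappa<2$, $1/2\le\mu<\infty$ and $m_n=n^{\mu+o(1)}$. There is a copula density $f\in L_2$ of tail order $\kappa$ such that the estimator (2.4), with the uniform start, satisfies*

$$\|\widehat f-f\|_2^2=O_P(n^{-\alpha})\quad\text{for every }\alpha<\beta(\kappa,\mu).$$

We use the usual argument for hard thresholding, with a truncation that permits $m_n$ to exceed $\sqrt n$.

**Lemma 4.6** *Let $m_n$ be as in Theorem 4.5, let $0<q\le2$, and suppose that $f(u,v)\le C\{w(u)w(v)\}^a$ for some $a<2$. With probability tending to 1,*

$$\|\widehat f-f\|_2^2\le\tfrac94M_q\Delta_n^{1-q/2}+T(m_n).$$

**Proof.** The variable $Z=w(U)w(V)$ dominates all $|b_r(U)b_s(V)|$. Fix $k$ with $2<k<4-a$, so that $EZ^k<\infty$. With probability tending to 1, all $n$ observations have $Z\le n^{1/k}$.

Multiplying $b_r(U)b_s(V)$ by the indicator of $\{Z\le n^{1/k}\}$ changes its mean by $O(n^{-1+1/k})=o(\sqrt{\Delta_n})$, uniformly in $r,s$. The truncated variables have variance at most $EZ^2$, and $n^{1/k}\sqrt{\Delta_n}\to0$. Bernstein's inequality gives

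$$P\Big(\max_{r,s\le m_n}|\widehat c_{rs}-c_{rs}|>\tfrac12\sqrt{\Delta_n}\Big)\le o(1)+2m_n^2e^{-cn\Delta_n}\to0 .$$

Outside this event, selected pairs have $|c_{rs}|\ge\frac12\sqrt{\Delta_n}$ and rejected pairs have $|c_{rs}|\le\frac32\sqrt{\Delta_n}$. Each pair with $r,s\le m_n$ thus contributes at most $\frac94\min(c_{rs}^2,\Delta_n)\le\frac94|c_{rs}|^q\Delta_n^{1-q/2}$. ■

**Proof of Theorem 4.5.** Write $\beta=\beta(\kappa,\mu)$. It suffices to find a density of tail order $\kappa$ that satisfies the condition of Lemma 4.6 (which implies $f\in L_2$) and

$$M_q<\infty\ \text{ for all }q>2-2\beta,\qquad T(m)\le m^{-\beta/\mu+o(1)}. \tag{4.7}$$

First let $\kappa\le3/2$, and put

$$f=1+\varepsilon\sum_NN^{-2\kappa}\{A_N(x)-1\}\{A_N(y)-1\}.$$

By (4.1), the series converges in $L_2$ and $\sum_NN^{-2\kappa}A_N$ is bounded. Also $\sum_NN^{-2\kappa}A_N(x)A_N(y)\asymp\max(x,y)^{2\kappa-4}$. For small $\varepsilon>0$, $f$ is therefore a copula density with $f\asymp\max(u,v)^{\kappa-2}$ on $(0,1/2]^2$. It has tail order $\kappa$, and Lemma 4.6 applies with $a=4-2\kappa$. Its coefficients satisfy

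$$|c_{rs}|\le C(r+s)\sum_NN^{-2\kappa}e^{-(r+s)/N}\le C(r+s)^{1-2\kappa}.$$

Hence $M_q<\infty$ for $q>2/(2\kappa-1)=2-2\beta$, and $T(m)=O(m^{4-4\kappa})$. Since $\beta/\mu\le2\beta\le4\kappa-4$, (4.7) holds.

Next let $\kappa>3/2$, and put

$$\lambda=\min\Big\{\mu,\frac3{4\kappa-4},\frac1{4\kappa-6}\Big\}\ge\frac12,\qquad\text{so that}\quad\beta=\frac12+\lambda(2\kappa-3).$$

For $R=2,4,8,\dots$ let $\eta=R^{-1/(2\lambda)}$, and let $\ell$ be the least power of two with $\ell\ge R^{(1-\beta)/\lambda}$. Then $1\le\ell\le R$ and $\ell\eta\asymp R^{3-2\kappa}$. The inequality $\lambda\le3/(4\kappa-4)$ is equivalent to $\lambda\le2-\beta$, and so it gives $\eta^2\le\ell/R$. Let $f_R$ be the density from Theorem 4.1 and define the mixture

$$f=\sum_{i\ge1}\frac{f_{2^i}}{i(i+1)}.$$

For each $q>0$, the $q$th absolute powers of the coefficients of $f_R$ sum to at most

$$R^{o(1)}\ell\eta^q=R^{(1-\beta-q/2)/\lambda+o(1)}. \tag{4.8}$$

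Summing over $R$ gives $M_q<\infty$ for $2-2\beta<q\le1$, and hence for all larger $q$. In particular $M_1<\infty$, so Lemma 4.6 applies with $a=1$. By (4.8) with $q=2$,

$$T(m)^{1/2}\le\sum_{R:\,24\Lambda R>m}\|f_R-1\|_2\le m^{-\beta/(2\lambda)+o(1)}.$$

As $\lambda\le\mu$, this proves (4.7).

It remains to identify the tail order. The component with $R^{-2}\le t<4R^{-2}$ gives $F(t,t)\ge R^{-2\kappa+o(1)}=t^{\kappa+o(1)}$. In the other direction, (2.3) and (4.8) with $q=1$ give

$$F(t,t)\le t^2+\sum_RR^{3-2\kappa+o(1)}\min(t^{3/2},Rt^2)=t^{\kappa+o(1)}.\qquad■$$

**Remark 4.1** The choice $m_n\sim\sqrt n/(\log n)^2$ has $\mu=1/2$ and satisfies condition (4.11) of Kallenberg (2008b). So $\beta(\kappa,1/2)$ is the exact limit under his conditions, and it equals $\kappa-1$ for $\kappa\ge3/2$. A larger $\mu$ raises the best exponent exactly when $\kappa>3/2$. For a given $\mu$, no other penalty can raise it.

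## 5 Application

Kallenberg (2008b) also starts from the Gaussian copula density $f^G_\rho$ and estimates $\rho$ by normal scores. With known marginals, $\widehat\rho$ is the sample correlation of the pairs $(\Phi^{-1}(U_i),\Phi^{-1}(V_i))$, where $\Phi$ is the standard normal distribution function. Its limit is

$$\rho^*=E_f\,\Phi^{-1}(U)\Phi^{-1}(V).$$

Let $\mathcal L_n^G$ be the smallest quadratic error over all selections when $f^G_{\widehat\rho}$ replaces $f_0$, both in $\widehat f_I$ and in $\widehat c_{rs}$.

**Corollary 5.1** *Let $m_n$ be as in Theorem 3.2, and suppose that $\mathcal L_n^G=O_P(n^{-\alpha})$ with $\alpha\le1$.*

*(i) If $f$ is bounded and $\rho^*\ne0$, then $\alpha\le\beta(2/(1+|\rho^*|),\mu)$.*

*(ii) Let $\psi(u)=u(1-u)(2u-1)$. The function*

$$f(u,v)=f^G_{1/2}(u,v)-\psi(u)\psi(v) \tag{5.1}$$

*is a copula density that differs from $f^G_{1/2}$ by four Legendre products. If it is the true density, then $\alpha\le2/5$.*

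**Proof.** We have $|\rho^*|<1$ and $\widehat\rho-\rho^*=O_P(n^{-1/2})$. Mehler's expansion gives

$$\|f^G_{\widehat\rho}-f^G_{\rho^*}\|_2^2=\sum_{j\ge1}\{\widehat\rho^{\,j}-(\rho^*)^j\}^2=O_P(n^{-1}).$$

For each $I$, the estimators with these two starts differ by an orthogonal projection of $f^G_{\widehat\rho}-f^G_{\rho^*}$. Hence $\mathcal L_n=O_P(n^{-\alpha})$ for the fixed start $f^G_{\rho^*}$. Part (i) follows from Theorem 3.2, after replacing $V$ by $1-V$ if $\rho^*<0$.

For (ii), note that $\psi$ is a linear combination of $b_1$ and $b_3$, so (5.1) has uniform marginals. Write $z_1=\Phi^{-1}(u)$ and $z_2=\Phi^{-1}(v)$. Where $\psi(u)\psi(v)>0$ we have $z_1z_2>0$, and then

$$f^G_{1/2}(u,v)\ge e^{-(z_1^2+z_2^2)/6}\ge\psi(u)\psi(v),$$

because $|\psi(u)|\le\min(u,1-u)\le e^{-z_1^2/2}$. Thus $f\ge0$.

The tail order of $f$ is $4/3$. Moreover $\rho^*=\frac12-(\int\psi\,\Phi^{-1})^2$, where $0<(\int\psi\,\Phi^{-1})^2\le\int\psi^2=1/210$. So $f^G_{\rho^*}$ has tail order larger than $4/3$. The last statement of Theorem 3.2 gives $\alpha\le\beta(4/3,\mu)=2/5$. ■

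For (5.1), Theorem 4.5 of Kallenberg (2008b) gives the rate $n^{-1}$ when $\rho=1/2$ is known. Part (ii) shows that this theorem does not extend to the fitted start. The contamination makes $\widehat\rho$ inconsistent for $\rho$, and the resulting error in the corners takes many terms to correct.

Table 1 lists the bounds at Gaussian tail orders. They apply to a Gaussian copula with correlation $\rho$ estimated from a bounded start. They also apply to a bounded density with $\rho^*=\rho$ estimated from the fitted Gaussian start. We do not claim that these particular pairs attain them.

**Table 1** *Upper bounds for the exponent $\alpha$ at Gaussian tail orders.*

| $\rho$ | $1/7$ | $1/4$ | $1/3$ | $1/2$ | $3/4$ |
|---|---|---|---|---|---|
| tail order $\kappa$ | $7/4$ | $8/5$ | $3/2$ | $4/3$ | $8/7$ |
| $m_n\le n^{1/2+o(1)}$ | $3/4$ | $3/5$ | $1/2$ | $2/5$ | $2/9$ |
| $m_n$ unrestricted | $1$ | $3/4$ | $1/2$ | $2/5$ | $2/9$ |

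At $\rho=0.4756$, the value fitted to the insurance claims in Kallenberg (2008b), the bound is below $0.42$ for every selection rule and every maximal degree.
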